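# The Optimal Consistency Guarantee for Generative Pseudoinverses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a posterior sample can stray from noiseless measurements when the sampler assumes Gaussian noise of variance $\sigma^2$. For all priors and degradations with $d$ measurements, the mean squared residual is at most $c_\star d\sigma^2$, where $c_\star\approx1.6524$. This constant is optimal, and we identify the worst case up to an additive $o(1)\sigma^2$ as $d\to\infty$. We also prove tail bounds and bounds under model error, each with matching examples.

## 1 Introduction

A restored image $\mathbf x$ should reproduce the measurements $\mathbf y\in\mathbb R^d$ when it is passed through the degradation $\mathcal D$. The generative pseudoinverse of Floros et al. (2025) relaxes this constraint to a Gaussian likelihood of width $\sigma$ and samples the resulting posterior at noiseless measurements. For an exactly learned model, its authors prove $\mathbb E\|\mathcal D(\mathbf x)-\mathbf y\|^2\le2d\sigma^2$. Their proof gives the constant $2\log2+\frac12\approx1.886$, the best we know of. If the measurements really carried the assumed noise, the constant would be $1$. This leaves a natural question:

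*How inconsistent can the sampler be under the least favorable prior?*

We answer it by pairing an inequality valid for every prior with an explicit extremal family. The result strengthens the earlier guarantee in two respects:

- We obtain the optimal constant $c_\star\approx1.6524$, together with the exact logarithmic and constant-order corrections to the worst-case error.
- We bound the upper tail of the error and allow both the prior and the sampler to be inexact. The tail exponent and the leading-order cost of model error are optimal.

Several ingredients have precedents. Splitting the Gaussian into two halves of equal variance comes from Floros et al. (2025). Our Lemma 1 is a Schur test, and can be read as a weighted form of the bound on diversity by magnitude (Meckes, 2015; Leinster & Roff, 2021). Related integrals have been bounded by covering arguments for flocking models (Karper et al., 2013) and Gaussian attention (Ganguly & Sengupta, 2026). Closest in technique, Zou et al. (2026) glue two copies of a law at a Gaussian midpoint to show that Gaussians are extremal for information-constrained self-couplings. The same gluing appears in Step 4 of Appendix C. Their inequality concerns optimized couplings with equal marginals, whereas our coupling is fixed by the sampler and its marginals generally differ.

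## 2 Gaussian Posteriors

Let $p$ be a probability law on $\mathcal X$, let $\mathcal D:\mathcal X\to\mathbb R^d$ be measurable, and put $q=\mathcal D_\#p$. As in Floros et al. (2025), draw
$$
\mathbf y\sim q,\qquad \mathbf x\sim p_{\mathcal X|\mathcal Y}(d\mathbf x|\mathbf y)\propto\mathcal N(\mathbf y;\mathcal D(\mathbf x),\sigma^2\mathbf I)\,p(d\mathbf x).
$$
Write $P$ for this joint law and $T=\|\mathcal D(\mathbf x)-\mathbf y\|^2/\sigma^2$ for the normalized error.

Rescaling $\mathcal D$ lets us take $\sigma=1$ in all proofs. Let $\gamma_t$ be the density of $\mathcal N(\mathbf 0,t\mathbf I)$. The pair $(Y,V)=(\mathbf y,\mathcal D(\mathbf x))$ then has law $q(dy)\pi_y(dv)$, also denoted by $P$ or $q\otimes\pi$, where
$$
\pi_y(dv)=\frac{\gamma_1(y-v)\,q(dv)}{Z(y)},\qquad Z=\gamma_1*q.\tag{1}
$$
Thus the law of $T=\|Y-V\|^2$ depends only on $q$.

## 3 Relative Entropy

Besides the chain rule and data processing, we use four standard facts. Logarithms are natural, and $H$ is the binary entropy. For probability laws $\mu,\nu$, a function $F$, an event $A$ and a probability kernel $\nu_c$,
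$$
\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^F,\tag{2}
$$
$$
\mathrm{KL}(\mu\|\nu)\ge\mu(A)\log\frac1{\nu(A)}-H(\mu(A)),\tag{3}
$$
$$
\mathbb E\,\mathrm{KL}(P_{U|V,C}\|\nu_C)=I(U;V|C)+\mathbb E\,\mathrm{KL}(P_{U|C}\|\nu_C).\tag{4}
$$
These are the Donsker–Varadhan inequality, a consequence of data processing for the indicator of $A$, and the usual decomposition of mutual information for random variables $U,V,C$.

Finally, let $V$ be finitely supported and let $\xi\sim\gamma_1$ be independent of it. The function $\mathrm{mmse}(t)=\mathbb E\|V-\mathbb E[V|\sqrt tV+\xi]\|^2$ is nonincreasing, so the I-MMSE formula (Guo et al., 2005) gives
$$
I(V;\sqrt tV+\xi)=\frac12\int_0^t\mathrm{mmse}(t')\,dt'\ge\frac t2\,\mathrm{mmse}(t).\tag{5}
$$

## 4 Main Results

**Definition 1** (Worst-Case Error). Let $M_d$ be the supremum of $\mathbb E_PT$ over all priors and all degradations with values in $\mathbb R^d$.

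**Definition 2** (Critical Constants). For $\rho\in(0,1)$, put
$$
r(\rho)=\frac{\rho}{1-\rho^2},\qquad J(\rho)=\Big(\rho-\frac12\Big)r(\rho)+\frac12\log(1-\rho^2).
$$
Let $\rho_\star\approx0.7422$ be the zero of $J$ in $(\frac12,1)$, and set
$$
c_\star=r(\rho_\star)\approx1.6524,\qquad\lambda_\star=\rho_\star-\frac12,\qquad\kappa_\star=\frac{2e^2\lambda_\star^3c_\star^2}{\sqrt{1-\rho_\star^4}}\approx0.687.
$$

The zero exists and is unique because $J(\frac12)<0$, $J(1^-)=\infty$ and $J'(\rho)=(\rho-\frac12)r'(\rho)>0$ on $(\frac12,1)$.

### 4.1 The Worst-Case Consistency Error

The extremal law $q$ places most of its mass uniformly on a sphere and a little at the center. A measurement on the sphere can be explained by nearby points of the sphere or by the center. In high dimension the nearby points carry so little mass that the posterior prefers the center, until the squared radius reaches about $c_\star d\sigma^2$. Our main theorem shows that, asymptotically, no prior is worse.

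**Theorem 1** (Appendix C). *For every $d\ge1$, $\sigma>0$, prior $p$ and degradation $\mathcal D$,*
$$
\mathbb E_{\mathbf y\sim q,\ \mathbf x\sim p_{\mathcal X|\mathcal Y}(\cdot|\mathbf y)}\|\mathcal D(\mathbf x)-\mathbf y\|^2\le c_\star\,d\,\sigma^2.
$$
*No smaller constant works in all dimensions. More precisely, as $d\to\infty$,*
$$
M_d=c_\star d-\frac1{\lambda_\star}\log\big(\kappa_\star d^2\big)+o(1).
$$

**Remark 1.** The worst case does not depend on singular priors or unusual degradations. For any fixed surjective linear $\mathcal D:\mathbb R^n\to\mathbb R^d$, the supremum over smooth positive prior densities is still $M_d$. Indeed, by Lemma 3 it suffices to consider measurement laws $q*\gamma_t$ with $t\downarrow0$. To realize such a law, apply the Moore–Penrose inverse of $\mathcal D$ to a sample from it and add an independent standard Gaussian on $\ker\mathcal D$.

### 4.2 Tails and Model Error

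A bound on the mean says little about an individual restoration, and a learned model is never exact. The function $J$ governs both issues.

**Theorem 2** (Appendix D). *Let $\rho\in[\rho_\star,1)$. For every $d$, $\sigma$, $p$ and $\mathcal D$:*

1. *$\mathbb E_P\,e^{(\rho-1/2)T}\le(1-\rho^2)^{-d/2}$ and $P\big(T\ge r(\rho)d\big)\le e^{-J(\rho)d}$.*
2. *Every joint law $Q$ of $(\mathbf y,\mathbf x)$ with $\mathrm{KL}(Q\|P)\le J(\rho)d$ satisfies $\mathbb E_QT\le r(\rho)d$.*

*For fixed $\rho$ and $d\to\infty$, there are priors attaining both bounds in part 1 up to a factor $\frac14\sqrt{1-\rho^4}-o(1)$. For fixed $\rho>\rho_\star$, there are instances of part 2 with $\mathbb E_QT\ge r(\rho)d-O(\log d)$.*

**Remark 2.** Suppose that $p$ is the model's prior, the images actually follow $p_0$, and restorations come from an approximate sampler $\hat p(\cdot|\mathbf y)$. Part 2 then applies with
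$$
\mathrm{KL}(Q\|P)=\mathrm{KL}(\mathcal D_\#p_0\|q)+\mathbb E_{\mathbf y\sim\mathcal D_\#p_0}\mathrm{KL}\big(\hat p(\cdot|\mathbf y)\,\|\,p_{\mathcal X|\mathcal Y}(\cdot|\mathbf y)\big).
$$
Errors in the prior matter only to the extent that they survive the degradation.

## 5 Comparison

Table 1 collects the guarantees for the mean.

*Table 1: Bounds on $\mathbb E\|\mathcal D(\mathbf x)-\mathbf y\|^2/(d\sigma^2)$, valid in every dimension.*

| Result | Allowed $\mathrm{KL}(Q\Vert P)$ | Bound |
|---|---|---|
| Floros et al. (2025), statement | $0$ | $2$ |
| Floros et al. (2025), proof | $0$ | $\approx1.886$ |
| **Theorem 1** (optimal) | $0$ | $\approx\mathbf{1.6524}$ |
| **Theorem 2** | $0.0912\,d$ | $2$ |

The last row takes $\rho=(\sqrt{17}-1)/4$, for which $r(\rho)=2$ and $J(\rho)>0.0912$. With the same choice, a single sample from the exact model exceeds the earlier mean bound $2d\sigma^2$ with probability at most $e^{-0.0912d}$. For $16\times16$ color measurements, $d=768$ and this is below $e^{-70}$.

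## 6 Discussion

Giving a sampler cleaner measurements than it expects can increase its mean squared residual by about 65%, and never by more. Exceeding that level by a fixed factor is exponentially unlikely in $d$, whatever the prior.

These are worst-case statements, and natural images may behave better. Applying them to a trained network requires a bound on the relative entropy in Remark 2. The expansion in Theorem 1 is asymptotic, and we do not determine $M_d$ exactly for fixed small $d$.

## A Midpoint Inequality

Write $\phi=\gamma_{1/2}$ and $m=\phi*q$, so that $Z=\phi*m$. Completing the square gives
$$
\phi(y-u)\,\phi(y'-u)=\gamma_1(y-y')\,\gamma_{1/4}\Big(u-\frac{y+y'}2\Big).\tag{6}
$$

**Lemma 1.** *Let $g\ge0$ satisfy $\int g^2=1$, and put $f=\phi*g$. For every $q$ and every $v\in\mathbb R^d$,*
$$
\int\frac{f(y-v)^2}{Z(y)}\,q(dy)\le1.
$$

*Proof.* By Cauchy–Schwarz and $Z=\phi*m$,
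$$
f(y-v)^2=\Big(\int\phi(y-u)g(u-v)\,du\Big)^2\le Z(y)\int\phi(y-u)\frac{g(u-v)^2}{m(u)}\,du.
$$
Divide by $Z(y)$ and integrate against $q(dy)$. Since $\int\phi(y-u)q(dy)=m(u)$, the right side becomes $\int g^2=1$. ∎

For $\rho\in(0,1)$, make the Gaussian choice
$$
g=\sqrt{\gamma_s}=(8\pi s)^{d/4}\gamma_{2s},\qquad s=\frac{1+\rho}{4(1-\rho)}.\tag{7}
$$
As $2s+\frac12=\frac1{1-\rho}$, we have $f=(8\pi s)^{d/4}\gamma_{1/(1-\rho)}$. Using $4s(1-\rho)^2=1-\rho^2$,
$$
\frac{f(z)^2}{\gamma_1(z)}=(1-\rho^2)^{d/2}e^{(\rho-1/2)\|z\|^2}.\tag{8}
$$
Integrating Lemma 1 against $q(dv)$ and using (1) therefore yields
$$
\mathbb E_P\,e^{(\rho-1/2)T}\le(1-\rho^2)^{-d/2}.\tag{9}
$$

## B Spherical Priors

Let $\mu_R$ be the uniform law on the sphere of radius $R$ about the origin. Let $\omega$ be the first coordinate of a uniform unit vector in $\mathbb R^d$, and put $L(b)=\mathbb Ee^{b\omega}$. Write $\mathbb E_b$ for expectation under the law of $\omega$ tilted by $e^{b\omega}/L(b)$.

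**Lemma 2.** *Fix $\rho\in(0,1)$. As $d\to\infty$, uniformly over $|b-r(\rho)d|\le d^{1/4}$,*
$$
L(b)=(1+o(1))\frac{(1-\rho^2)^{d/2}e^{\rho b}}{\sqrt{1-\rho^4}},\qquad\mathbb E_b|\omega-\rho|=O(d^{-1/2}).
$$

*Proof.* It suffices to treat an arbitrary sequence $b=b_d$ in this range. Put $n=d-3$. The density of $\omega$ on $(-1,1)$ is $N_d(1-x^2)^{n/2}$, where
$$
N_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\sim\sqrt{\frac n{2\pi}}.
$$
The function $F(x)=r(\rho)x+\frac12\log(1-x^2)$ has $F'(\rho)=0$ and $F''(x)=-(1+x^2)/(1-x^2)^2\le-1$. Substituting $x=\rho+t/\sqrt n$ gives
$$
L(b)=\frac{N_d}{\sqrt n}(1-\rho^2)^{n/2}e^{\rho b}\int\exp\Big(n\big[F(\rho+t/\sqrt n)-F(\rho)\big]+\frac{b-r(\rho)n}{\sqrt n}\,t\Big)dt,
$$
where the integrand is zero when $|\rho+t/\sqrt n|\ge1$. For large $d$ it is at most $e^{-t^2/2+|t|}$, and it converges pointwise to $e^{F''(\rho)t^2/2}$. The integral thus tends to $\sqrt{2\pi}(1-\rho^2)/\sqrt{1+\rho^2}$, which proves the first claim. Inserting the factor $|x-\rho|=|t|/\sqrt n$ and using the same domination proves the second. ∎

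Now take $\mathcal D$ to be the identity and
$$
q=w\delta_0+(1-w)\mu_R,\qquad R^2=r(\rho)d-t,\qquad 0\le t=O(\log d).\tag{10}
$$
For $\|y\|=R$ we have $\int e^{-\|y-v\|^2/2}\mu_R(dv)=e^{-R^2}L(R^2)$. Hence, by Lemma 2,
$$
\pi_y(\{0\})=\Big(1+\frac{1-w}wB\Big)^{-1},\qquad B=e^{-R^2/2}L(R^2)\sim\frac{e^{J(\rho)d-(\rho-1/2)t}}{\sqrt{1-\rho^4}}.\tag{11}
$$
Given that both $Y$ and $V$ lie on the sphere, the mean of $T$ is
$$
2R^2\big(1-\mathbb E_{R^2}\,\omega\big)=\big(2(1-\rho)r(\rho)+o(1)\big)d.\tag{12}
$$

## C Theorem 1

We first record an approximation property.

**Lemma 3.** *For fixed $d$, the map $q\mapsto\mathbb E_PT$ is lower semicontinuous under weak convergence. In particular, $M_d$ is the supremum over finitely supported $q$.*

*Proof.* The function $h_q(y)=\int\|y-v\|^2\pi_y(dv)$ is a ratio of convolutions of $q$ with bounded Lipschitz functions, and its denominator is positive. If $q_n\to q$ weakly, then $h_{q_n}\to h_q$ locally uniformly. For continuous, compactly supported $0\le\chi\le1$, it follows that $\liminf\int h_{q_n}dq_n\ge\int\chi h_q\,dq$. Let $\chi\uparrow1$. The last claim holds because finitely supported laws are weakly dense. ∎

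*Proof of Theorem 1.* Drop the stars from $\rho_\star,c_\star,\lambda_\star,\kappa_\star$, and put $a=1-\rho$ and $S=cd-T$. Note that $c-2ac=2\lambda c$. Since $J(\rho)=0$, we have $(1-\rho^2)^{-1/2}=e^{\lambda c}$, so (9) reads
$$
\mathbb E\,e^{-\lambda S}\le1.\tag{13}
$$
Jensen's inequality gives $\mathbb ES\ge0$, which is the first assertion. It remains to prove the expansion, which also implies that $c$ is optimal.

**Lower bound on $M_d$.** For large $d$, use (10) with
$$
w=\frac1{\lambda cd},\qquad t=\frac1\lambda\log\frac{2\lambda^3c^2d^2}{\sqrt{1-\rho^4}}.
$$
We split $\mathbb ES$ over three events.

- The event $Y=0$ contributes at most $wcd=1/\lambda$.
- On the event $Y\ne0$, $V=0$, we have $S=t$, so it contributes at most $t$.
- By (11), both points lie on the sphere with probability $(1+o(1))/(2\lambda^2cd)$. By (12), the conditional mean of $S$ is then $(2\lambda c+o(1))d$. This event contributes $1/\lambda+o(1)$.

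Therefore
$$
cd-M_d\le t+\frac2\lambda+o(1)=\frac1\lambda\log(\kappa d^2)+o(1).\tag{14}
$$

**Upper bound on $M_d$.** We show that every nearly extremal prior incurs the same three losses. By Lemma 3, choose for each $d$ a finitely supported $q$ with $\mathbb ET\ge M_d-1/d$. By (14), $0\le\mathbb ES=O(\log d)$. Fix $\delta\in(0,0.1)$. Implied constants below may depend on $\delta$.

**Step 1: Conditioning on a typical error.** By (13), $P(S\le-x)\le e^{-\lambda x}$. Thus the negative part of $S$ satisfies $\mathbb ES_-\le1/\lambda$, and $\mathbb E|S|=O(\log d)$. For $G=\{|S|\le d^{1/4}\}$, it follows that
$$
P(G^c)=O(d^{-1/4}\log d),\qquad\mathbb E[S_-\mathbf 1_{G^c}]=o(1).
$$
Let $\tilde P=P(\cdot|G)$, with expectation $\tilde{\mathbb E}$. We keep this notation when further random variables are adjoined. Then $\tilde{\mathbb E}|S|=O(\log d)$ and $\mathbb E[S\mathbf 1_G]=\tilde{\mathbb E}S+o(1)$. Define
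$$
A_0=\{(y,v):\|y-v\|^2\le\delta d\},\qquad A_1=\big\{(y,v):\big|\|y-v\|^2-2acd\big|\le\delta d\big\},
$$
and put $\varepsilon_i=P(A_i)$. Since $2ac\approx0.85$, the sets $A_0,A_1,G$ are disjoint for large $d$. Consequently,
$$
\mathbb ES\ge\tilde{\mathbb E}S+(c-\delta)d\,\varepsilon_0+(2\lambda c-\delta)d\,\varepsilon_1-o(1).\tag{15}
$$
The next three steps show that $\tilde{\mathbb E}S$ is large when $\varepsilon_0$ or $\varepsilon_1$ is small.

**Step 2: An entropy identity.** Introduce the probability kernels
$$
\alpha_y(u)=\frac{\phi(y-u)m(u)}{Z(y)},\qquad\beta_u(y)=\frac{\phi(y-u)q(y)}{m(u)}.
$$
The first is a density in $u$, and the second is a mass function in $y$. Let $g>0$ satisfy $\int g^2=1$, and put $f=\phi*g$. Given $(Y,V)\sim\tilde P$, draw $U$ from the density
$$
\psi_{Y,V}(u)=\frac{\phi(Y-u)\,g(u-V)}{f(Y-V)}.
$$
Define four nonnegative quantities, the first of which does not depend on $g$:
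$$
\begin{aligned}
K_1&=\mathrm{KL}(\tilde P_V\|q),&K_2&=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{U|V}\,\|\,g(\cdot-V)^2\big),\\
K_3&=\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{Y|U,V}\|\beta_U),\qquad&K_4&=\tilde{\mathbb E}\,\mathrm{KL}(\psi_{Y,V}\|\alpha_Y).
\end{aligned}
$$
On its support, $\tilde P(y,v)=q(y)q(v)\gamma_1(y-v)/(Z(y)P(G))$. Direct cancellation gives
$$
\frac{\tilde P(y,v)\,\psi_{y,v}(u)}{q(v)\,g(u-v)^2\,\beta_u(y)}\cdot\frac{\psi_{y,v}(u)}{\alpha_y(u)}=\frac{\gamma_1(y-v)}{P(G)\,f(y-v)^2}.
$$
By the chain rule, the expected logarithm of the first factor is $K_1+K_2+K_3$. That of the second is $K_4$. Hence
$$
K_1+K_2+K_3+K_4=\tilde{\mathbb E}\log\frac{\gamma_1(Y-V)}{f(Y-V)^2}-\log P(G).\tag{16}
$$
The right side is finite because $q$ has finite support. We use (16) with two different functions $g$.

**Step 3: The cost of a small $\varepsilon_0$.** Take the Gaussian $g$ of (7). Here $s>1$, because $\rho>3/5$. By (8), the right side of (16) is $\lambda\tilde{\mathbb E}S+o(1)$, so every $K_i$ is $O(\log d)$. Completing the square in $\psi$ gives
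$$
U=(1-\theta)Y+\theta V+\tau\xi,\qquad\theta=\frac a2,\quad\tau^2=\frac{1-\theta}2,
$$
with $\xi\sim\gamma_1$ independent of $(Y,V)$. By (4), $I(V;Y|U)\le K_3$ and $I(V;U|Y)\le K_4$.

Let $\hat V$ be a conditionally independent copy of $V$ given $(Y,U)$. Applying (5) conditionally on $Y$ gives
$$
\tfrac12\tilde{\mathbb E}\|V-\hat V\|^2=\tilde{\mathbb E}\big\|V-\tilde{\mathbb E}[V|Y,U]\big\|^2\le\frac{2\tau^2}{\theta^2}K_4.\tag{17}
$$
Data processing gives
$$
I(V;\hat V)\le I(V;Y,U)\le I(V;U)+K_3.\tag{18}
$$

Now run the sampler a second time. That is, draw $V'\sim\pi_V$, independently of the other variables given $V$, and put $\ell^2=\tilde{\mathbb E}\|V-V'\|^2<\infty$. We claim that $\ell^2=O(\log d)$.

For each $v$, the functional $\nu\mapsto\frac12\int\|v-v'\|^2\nu(dv')+\mathrm{KL}(\nu\|q)$ differs from $\mathrm{KL}(\nu\|\pi_v)$ by a constant, so $\pi_v$ minimizes it. Compare $\pi_v$ with the law of $\hat V$ given $V=v$, and average over $V$. By (4) and $\hat V\sim\tilde P_V$,
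$$
\tfrac12\ell^2+I(V;V')\le\tfrac12\tilde{\mathbb E}\|V-\hat V\|^2+I(V;\hat V)+K_1.
$$
Combining this with (17), (18) and $I(V;U)\le I(V;V')+I(V;U|V')$ yields
$$
\tfrac12\ell^2\le I(V;U|V')+O(\log d).\tag{19}
$$
Let $b(V)=\tilde{\mathbb E}[U-V|V]$. Applying (2) conditionally on $V$, with $F(u)=\langle b(V),u-V\rangle/s$, gives $\tilde{\mathbb E}\|b(V)\|^2\le2sK_2$. Since $U$ and $V'$ are independent given $V$, (4) and Cauchy–Schwarz give
$$
\begin{aligned}
I(V;U|V')&\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{U|V}\,\|\,\gamma_s(\cdot-V')\big)\\
&=K_2+\frac1s\tilde{\mathbb E}\langle b(V),V-V'\rangle+\frac{\ell^2}{2s}\le\Big(\sqrt{K_2}+\frac\ell{\sqrt{2s}}\Big)^2.
\end{aligned}
$$
Substituting in (19) and taking square roots, we get $\ell\le\ell/\sqrt s+O(\sqrt{\log d})$. As $s>1$, the claim follows.

By Markov's inequality, $\tilde P_V\otimes\pi$ gives $A_0$ probability $1-O(d^{-1}\log d)$. The law $q\otimes\pi$ gives it probability $\varepsilon_0$, and $\mathrm{KL}(\tilde P_V\otimes\pi\,\|\,q\otimes\pi)=K_1$. Thus (3) implies
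$$
K_1\ge\big(1-O(d^{-1}\log d)\big)\log\frac1{\varepsilon_0}-o(1).\tag{20}
$$

**Step 4: The cost of a small $\varepsilon_1$.** Put $R^2=cd$ and redefine $U,K_2,K_3,K_4$ using
$$
g=\frac{\phi*\mu_R}{\|\phi*\mu_R\|_{L^2}}.
$$
We have
$$
\|\phi*\mu_R\|_{L^2}^2=(2\pi)^{-d/2}e^{-R^2}L(R^2),\qquad(\gamma_1*\mu_R)(z)=\gamma_1(z)e^{-R^2/2}L(R\|z\|).
$$
On $G$, both $|R\sqrt T-R^2|\le d^{1/4}$ and $2R\sqrt T-R^2=T-(R-\sqrt T)^2=T+O(d^{-1/2})$ hold. Lemma 2 therefore gives, uniformly on $G$,
$$
\frac{f(Y-V)^2}{\gamma_1(Y-V)}=e^{-T/2}\frac{L(R\sqrt T)^2}{L(R^2)}=(1+o(1))\frac{e^{-\lambda S}}{\sqrt{1-\rho^4}}.
$$
So (16) becomes
$$
K_1+K_2+K_3+K_4=\lambda\tilde{\mathbb E}S+\tfrac12\log(1-\rho^4)+o(1),\tag{21}
$$
and again every $K_i$ is $O(\log d)$.

Let $Y'$ be a conditionally independent copy of $Y$ given $(U,V)$. By the chain rule, $K_3+K_4$ is the expected relative entropy of $\tilde P_{U,Y'|Y,V}$ with respect to $\alpha_Y(u)\beta_u(y')$. By (6), this reference law also factors as $\pi_Y(y')\gamma_{1/4}(u-\frac{Y+y'}2)$. The chain rule in the other order gives $K_3+K_4=K_5+K_6$, where
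$$
K_5=\tilde{\mathbb E}\,\mathrm{KL}(\tilde P_{Y'|Y,V}\|\pi_Y),\qquad K_6=\tilde{\mathbb E}\,\mathrm{KL}\Big(\tilde P_{U|Y,V,Y'}\,\Big\|\,\gamma_{1/4}\big(\cdot-\tfrac{Y+Y'}2\big)\Big).
$$

We next show that $(Y,Y')\in A_1$ with high probability. With $\zeta=2U-Y-Y'$, the parallelogram law reads
$$
\|Y-Y'\|^2=2\|U-Y\|^2+2\|U-Y'\|^2-\|\zeta\|^2.\tag{22}
$$
By (6), $U$ can be generated from $(Y,V)$ by drawing $W$ from the law proportional to $e^{\langle Y-V,z\rangle}\mu_R(dz)$ and setting $2U=Y+V+W+\xi$, with an independent $\xi\sim\gamma_1$. Then
$$
2(U-Y)=W-(Y-V)+\xi,\qquad\|W-(Y-V)\|^2=R^2+T-2R\sqrt T\,\omega,
$$
where, given $(Y,V)$, the cosine $\omega$ has the tilted law with parameter $R\sqrt T$. By Lemma 2, the last squared norm is within $O(\sqrt d)$ of $2acd$ in $L^1$. The terms $\langle W-(Y-V),\xi\rangle$ and $\|\xi\|^2-d$ are also $O(\sqrt d)$ in $L^1$. Hence
$$
\tilde{\mathbb E}\,\big|4\|U-Y\|^2-(2ac+1)d\big|=O(\sqrt d).\tag{23}
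$$
The same holds for $Y'$, since $(U,Y')$ and $(U,Y)$ have the same law.

By convexity of relative entropy, $\mathrm{KL}(\tilde P_\zeta\|\gamma_1)\le K_6=O(\log d)$. The chi-squared bound $\log\mathbb Ee^{h(\|\xi\|^2-d)}\le2dh^2$, valid for $|h|\le\frac14$, shows that $F(z)=\big|\|z\|^2-d\big|/(4\sqrt d)$ satisfies $\mathbb Ee^{F(\xi)}\le2e^{1/8}$. So (2) gives
$$
\tilde{\mathbb E}\,\big|\|\zeta\|^2-d\big|=O(\sqrt d\log d).\tag{24}
$$
By (22)–(24) and Markov's inequality, $(Y,Y')\in A_1$ with probability $1-O(d^{-1/2}\log d)$.

On the other hand, $\tilde P_Y\le q/P(G)$, so $(\tilde P_Y\otimes\pi)(A_1)\le\varepsilon_1/P(G)$. Data processing and (3) now give
$$
K_3+K_4\ge K_5\ge\mathrm{KL}(\tilde P_{Y,Y'}\|\tilde P_Y\otimes\pi)\ge\big(1-O(d^{-1/2}\log d)\big)\log\frac1{\varepsilon_1}-o(1).\tag{25}
$$

**Step 5: Adding the losses.** Since the $K_i$ are finite, (20) and (25) show that $\varepsilon_0,\varepsilon_1>0$ for large $d$. Recall that $K_1$ is the same in Steps 3 and 4. Insert (20) and (25) into (21), and the result into (15). With
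$$
C_0=\lambda(c-\delta)d,\qquad C_1=\lambda(2\lambda c-\delta)d
$$
and some $0\le\eta=O(d^{-1/2}\log d)$, we obtain
$$
\lambda\,\mathbb ES\ge-\tfrac12\log(1-\rho^4)+(1-\eta)\sum_{i=0}^1\Big(\log\frac1{\varepsilon_i}+C_i\varepsilon_i\Big)-o(1).
$$
For all $\varepsilon,C>0$, we have $\log(1/\varepsilon)+C\varepsilon\ge1+\log C$. Since $\eta\log d\to0$ and $cd-M_d\ge\mathbb ES-1/d$,
$$
\liminf_{d\to\infty}\big[\lambda(cd-M_d)-2\log d\big]\ge\log\frac{e^2\lambda^2(c-\delta)(2\lambda c-\delta)}{\sqrt{1-\rho^4}}.
$$
As $\delta\downarrow0$, the right side tends to $\log\kappa$. Together with (14), this proves the expansion. ∎

## D Theorem 2

*Proof.* The moment bound is (9). The definition of $J$ gives
$$
(1-\rho^2)^{-d/2}=e^{(\rho-1/2)r(\rho)d-J(\rho)d},\tag{26}
$$
so Markov's inequality yields the tail bound. For part 2, apply (2) with $F=(\rho-\frac12)T$. By (9) and (26),
$$
\Big(\rho-\frac12\Big)\mathbb E_QT\le J(\rho)d-\frac d2\log(1-\rho^2)=\Big(\rho-\frac12\Big)r(\rho)d.
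$$

For the sharpness of part 1, use (10) with $w=\frac12$ and $t=0$. By (11) and $J(\rho)\ge0$,
$$
P\big(T\ge r(\rho)d\big)\ge P(Y\ne0,\,V=0)=\frac1{2(1+B)}\ge\Big(\frac14\sqrt{1-\rho^4}-o(1)\Big)e^{-J(\rho)d}.
$$
Multiplying by $e^{(\rho-1/2)r(\rho)d}$ and using (26) gives the corresponding lower bound on the exponential moment.

For the sharpness of part 2, let $\rho>\rho_\star$ and use (10) with $1-w=e^{-J(\rho)d}$ and $t=(\log d)/(\rho-\frac12)$. Let the true measurements follow $\mu_R$ and keep the model's exact sampler, so that $Q=\mu_R\otimes\pi$. Then $\mathrm{KL}(Q\|P)=\mathrm{KL}(\mu_R\|q)=J(\rho)d$. By (11), $Q(V=0)=1-O(1/d)$, and therefore
$$
\mathbb E_QT\ge\big(1-O(1/d)\big)R^2=r(\rho)d-O(\log d).\qquad∎
$$
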